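# Learning Total Functions When the Set of Errors Must Be Easy

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Gold [7] showed that no algorithm learns every recursive function from its values. Much of the later theory asks what is gained by letting the final program make mistakes. The Blums [2] allowed finitely many, Case and Smith [4] counted them, and Royer [13] and Smith and Velauthapillai [15] bounded their density. Gasarch, Sitaraman, Smith and Velauthapillai [6] graded mistakes by their complexity: the inputs on which the final program is wrong must form exactly a regular set, a polynomial time set, and so on. Under an immunity hypothesis, they proved that a larger class of error sets gives more learning power.

Their separations concern partial functions, and necessarily so. On a total function the nowhere defined program has error set $\mathbb N$, which is regular. Hence, on the total functions that are the usual subject of the theory, the criteria of [6] for regular and more complex errors are trivial. We exclude this cheap success by forbidding cofinite error sets, and determine when one kind of error can then be traded for another.

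Let $\varphi_0,\varphi_1,\ldots$ be an acceptable programming system, $W_i$ the domain of $\varphi_i$, and $K$ the halting problem. Numbers are identified with binary words in length-lexicographic order. **All functions to be learned are total recursive.** We write $f[t]$ for the string $f(0),\ldots,f(t-1)$. An inductive inference machine (IIM) is, without loss of generality, a total recursive map from strings to programs. Put
$$\mathrm{Err}(q,f)=\{x\mid \varphi_q(x)\text{ is undefined or differs from }f(x)\}.$$
For a class of sets $\mathcal A$, an IIM $M$ *$EX^{\mathcal A}$-identifies* $f$ if the sequence $M(f[t])$ converges to a program $q$ with $\mathrm{Err}(q,f)\in\mathcal A$. A set of functions is in $[j,m]EX^{\mathcal A}$, where $1\le j\le m$, if there are $m$ IIMs such that each of its members is identified by at least $j$ of them. We omit the prefix $[1,1]$.

A class is *indexed* if it can be written as $\{B_0,B_1,\ldots\}$ with "$x\in B_l$" decidable. It is *easy* if it is nonempty and contained in an indexed class. The regular ($REG$), context free ($CF$) and context sensitive ($CS$) languages form indexed classes, as do $DTIME(n^k)$, $P$, $NP$ and $PSPACE$.

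Our main theorem holds for all easy classes $\mathcal A$ and $\mathcal B$ such that $\mathcal B$ has no cofinite member. It states that
$$[1,m]EX^{\mathcal A}\subseteq[1,n]EX^{\mathcal B}\iff n\ge m\cdot r(\mathcal A,\mathcal B).$$
The number $r(\mathcal A,\mathcal B)$ is defined without reference to learning. It counts the attempts needed to enlarge a set in $\mathcal A$, given by an enumeration of its complement, to a set in $\mathcal B$, with finitely many exceptions allowed. Thus every such inclusion can be obtained by withholding answers and correcting finitely many. Smith [14] proved a formula of this shape for at most $a$ errors against at most $b$ errors, with the factor $1+\lfloor a/(b+1)\rfloor$.

The theorem and its proof give explicit answers in three settings.

*Small error sets.* Suppose that $\mathcal B$ is also indexed and closed under finite unions and finite variation. Then $EX^{\mathcal A}\subseteq EX^{\mathcal B}$ exactly when each member of $\mathcal A$ is a subset of a member of $\mathcal B$. Consequently, sparse context free errors give no more power than sparse regular errors, although the set $\{1^i0^i\}$ behind the first separation of [6] is sparse.

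*Coinfinite error sets.* Let $\mathcal A^\circ$ consist of the coinfinite members of $\mathcal A$. Under the closure conditions of Theorem 8, $EX^{\mathcal A^\circ}\subseteq EX^{\mathcal B^\circ}$ exactly when $\mathcal A\subseteq\mathcal B$. No immunity is needed. In particular,
$$EX^{P^\circ}=EX^{NP^\circ}\iff P=NP.$$
For easy classes containing $REG$ we also determine which teams simulate which. With no errors, a probabilistic machine that succeeds with probability above $1/2$ can be made deterministic [10]. With coinfinite regular errors, no fixed team size suffices to simulate any success probability below $1$.

*Error sets of bounded density.* Suppose that a majority of $j$ out of $m$ machines have regular error sets of upper density below a rational $\delta$. When $\delta j/(2j-m)\le1$, the best density bound attainable by a single machine with regular errors is exactly $\delta j/(2j-m)$. The same holds for $P$ and $NP$.

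The proofs use self-describing functions and amalgamation of programs [4], locking strings [2], and the ranking of machines by their latest mind change [10,11]. The induction on team size follows the pattern of [14]. Other failures of the correspondence between probability and teams are surveyed in [1]. Cipriani, Ritter and San Mauro [5] recently compared general notions of tolerated error in a different setting, that of equivalence relations on languages learned from positive data.

## II. Inference with an easy class of error sets

We write $\overline S$ for the complement of $S$, $\subset$ for proper inclusion, and $\subseteq^*$ and $=^*$ for inclusion and equality up to a finite set. A *$K$-algorithm* is an algorithm with oracle $K$. It may list outputs without ever halting. The recursion theorem is used in its parametric and simultaneous forms [12].

**Definition:** An *$r$-converter* from $\mathcal A$ to $\mathcal B$ is a $K$-algorithm that, on input $i$, lists at most $r$ pairs $(v,p)$, and has the following property. If $\overline{W_i}\in\mathcal A$, then some listed pair satisfies
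$$\overline{W_v}\in\mathcal B\qquad\text{and}\qquad W_v\subseteq W_i\cup[0,p).$$
Let $r(\mathcal A,\mathcal B)$ be the least $r$ for which an $r$-converter exists, and $\infty$ if there is none.

For easy $\mathcal A$ we have $r(\mathcal A,\mathcal B)\ge1$.

**THEOREM 1.** Let $\mathcal A$ and $\mathcal B$ be easy, and suppose that $\mathcal B$ has no cofinite member. For all $m,n\ge1$, $[1,m]EX^{\mathcal A}\subseteq[1,n]EX^{\mathcal B}$ if and only if $n\ge m\cdot r(\mathcal A,\mathcal B)$.

If $\mathcal B$ does have a cofinite member, one machine identifies every recursive function by outputting a finite table. So the theorem covers all nontrivial pairs of easy classes.

We need two lemmas. The first turns wrong answers into missing answers.

**LEMMA 2.** Let $\mathcal A$ be easy. For each IIM $M$ there is an IIM $M'$ with the following properties, for every $f$.

(a) If $M'$ converges on $f$ to $e$, then $\varphi_e\subseteq f$.

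(b) If $M$ $EX^{\mathcal A}$-identifies $f$, then $M'$ converges on $f$ to an $e$ with $\overline{W_e}\in\mathcal A$.

Proof: Let $\{A_l\}$ be an indexed class containing $\mathcal A$. On input $f[t]$, put $q=M(f[t])$. Find the least $l<t$ such that
$$x\in A_l\iff\varphi_q(x)\ne f(x)$$
for all $x<t$ on which $\varphi_q$ halts within $t$ steps. If there is none, put $l=t$. Output a program for the restriction of $\varphi_q$ to $\overline{A_l}$, chosen by a one-one function of $(q,l)$.

If $M'$ converges, then so do $q$ and $l$, and the displayed equivalence holds throughout $W_q$. The final program then computes $f$ restricted to $\overline{\mathrm{Err}(q,f)}$. If $M$ converges to $q$ with $\mathrm{Err}(q,f)=A_{l'}$, then $l'$ passes every test for $q$. So $l$ is eventually nondecreasing and bounded, and $M'$ converges. ☒

The second lemma shows that the machines of a team cannot usefully fill the gaps in a program. One machine may copy the values chosen to defeat another, so we use a priority argument. The delicate point is that the function constructed must still be recursive.

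For $u\ge1$, call the number $\langle u,e\rangle+2$ a *pointer of type $u$* to the program $e$. Let $\Gamma_w$ be the set of numbers that are not pointers of any of the types $1,\ldots,w$. It contains $0$ and $1$. Type $u$ is *$\mathcal A$-good* for $f$ if the sequence of values of $f$ has a last pointer of type $u$, and this points to an $e$ with $\mathrm{Err}(e,f)\in\mathcal A$. Let
$$U(\mathcal A,j,m)=\{f\mid\text{at least $j$ of the types }1,\ldots,m\text{ are $\mathcal A$-good for }f\}.$$
This set is in $[j,m]EX^{\mathcal A}$, since machine $u$ can follow the latest pointer of type $u$.

**LEMMA 3.** Fix an easy class $\mathcal B$, IIMs $N_1,\ldots,N_n$, a string $\sigma$, a finite set $I$ of types with maximum $w$, and a recursive map $h$ from strings to strings over $\Gamma_w$. There is a $K$-algorithm that, given a tuple $(i_u)_{u\in I}$, lists triples $(c,v_c,p_c)$, at most one for each $c\in\{1,\ldots,n\}$. For each tuple there are a recursive $f$ and programs $e_u$ with the following properties, where $D=\bigcup_{u\in I}W_{i_u}$.

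(a) The values of $f$ are $\sigma$, then a pointer of type $u$ to $e_u$ for each $u\in I$, then members of $\Gamma_w$. Moreover $\varphi_{e_u}=f|_{W_{i_u}}$.

(b) For infinitely many $t$, the string $f[t]$ followed by $h(f[t])$ is an initial segment of $f$.

(c) If $N_c$ $EX^{\mathcal B}$-identifies $f$, then $c$ is listed.

(d) If $c$ is listed, then $N_c$ converges on $f$ to a program $q_c$ with
$$\overline{\mathrm{Err}(q_c,f)}=W_{v_c}\subseteq D\cup[0,p_c).$$
It also converges to $q_c$ on any function obtained from $f$ by changing finitely many values outside $D\cup[0,p_c)$ to members of $\Gamma_w$.

(e) If every $c$ is listed and $h$ always gives the empty string, then $f$ is $0$ almost everywhere.

Proof: Let $\{B_l\}$ be an indexed class containing $\mathcal B$. Enumerate $D$ in finite stages $D_s\subseteq[0,s)$. The construction has a program $e$ as a parameter. Let $e_u$ be a program for $\varphi_e|_{W_{i_u}}$, and let $\sigma'$ be $\sigma$ followed by the pointers required in (a). Let $f_0$ be $\sigma'$ followed by zeros.

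Stage $s$ turns $f_s$ into $f_{s+1}$, and changes no value on $D_s\cup[0,|\sigma'|)$. By the recursion theorem we can choose $e$, effectively in the tuple, so that $\varphi_e$ has domain $D$ and $\varphi_e(x)=f_s(x)$ for the first $s$ with $x\in D_s$.

There are requirements $R_0,R_1,\ldots$. Those with even index serve (b). Each one with odd index is assigned a pair $(c,l)$, and each pair is assigned infinitely often. Requirement $R_y$ has a *base* $b_y$, initially $|\sigma'|+y$. It is *open* or *closed*, and is initially open.

*Begin Stage $s$.* An open $R_y$ with $b_y\le s$ *asks to act* if $y$ is even, or if it is assigned $(c,l)$ and one of the following holds for $q=N_c(f_s[b_y])$.

1. There is a string $\tau$ with $b_y\le|\tau|\le s$ and $N_c(\tau)\ne q$ that is obtained from $f_s[|\tau|]$ by changing zero or more values outside $D_s\cup[0,b_y)$ to members of $\Gamma_w\cap[0,s]$.
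2. There is an $x\in[b_y,s)-D_s$ such that $\varphi_q(x)$ halts within $s$ steps with value $f_s(x)$.

If no requirement asks, nothing changes. Otherwise the least $R_y$ that asks acts as follows.

- If $y$ is even, write $h(f_s[s])$ in the positions starting at $s$.
- If $y$ is odd and 1 holds, replace the first $|\tau|$ values by $\tau$.
- Otherwise take $x$ from 2. If $x\in B_l$, leave its value alone. If $x\notin B_l$, change its value to a different one in $\{0,1\}$.

Close $R_y$ and open every $R_z$ with $z>y$. Add a common constant to the bases of these $R_z$, so that they exceed $s$ and every position just written.

*End Stage $s$.*

At all times the bases increase with $y$, we have $b_y\ge y$, and $R_y$ changes no value below $b_y$. By induction on $y$, there is a least stage $s_y$ from which on no $R_z$ with $z<y$ acts. Requirement $R_y$ is open at stage $s_y$ and acts at most once from then on. Also, $b_y$ and $f_s[b_y]$ are constant for $s\ge s_y$. Hence $f=\lim_s f_s$ exists and satisfies (a).

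Call $R_y$ *stuck* if it does not act at any stage $s\ge s_y$. A stuck requirement never asks at these stages. If $R_y$ does act at a stage $s\ge s_y$, then $f$ agrees with $f_{s+1}$ below $s$ and at all positions just written. No even requirement is stuck, which gives (b).

With oracle $K$ we can compute $s_0,s_1,\ldots$ in turn and decide which requirements are stuck. Suppose that $R_y$ is the first stuck requirement assigned to machine $c$. Let $p_c$ be its final base and put $q_c=N_c(f[p_c])$. Let $f'$ be $f$ or one of the variants described in (d). For each $t\ge p_c$, the string $f'[t]$ is examined under condition 1 at all large stages. So $N_c(f'[t])=q_c$.

Since condition 2 never holds, $q_c$ is correct at no point outside $D\cup[0,p_c)$. The set of points where it is correct is therefore
$$\{x<p_c\mid\varphi_{q_c}(x)=f(x)\}\ \cup\ \{x\in D\mid\varphi_{q_c}(x)=\varphi_e(x)\}.$$
An r.e. index $v_c$ for this set can be computed from $e$, $q_c$ and $f[p_c]$. The algorithm lists $(c,v_c,p_c)$. This gives (d).

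For (c), suppose that $N_c$ converges on $f$ to $q$ with $\mathrm{Err}(q,f)=B_l$. Choose $y$ assigned $(c,l)$ and so large that $N_c(f[t])=q$ for all $t\ge y$. Suppose that $R_y$ acts at a stage $s\ge s_y$. An action under 1 makes $\tau$ an initial segment of $f$ with $|\tau|\ge y$ and $N_c(\tau)\ne q$. An action under 2 makes $\mathrm{Err}(q,f)$ and $B_l$ differ at $x$. Both are impossible, so $R_y$ is stuck and $c$ is listed.

It remains to show that $f$ is recursive. For each listed $c$, let $R_{y(c)}$ be its first stuck requirement. Fix a stage $s^*$ that is at least every $s_{y(c)}$. We claim that no requirement $R_y$ of a listed machine $c$ acts at a stage $s\ge s^*$.

This is clear for $y\le y(c)$. Let $y>y(c)$ and $b_y\le s$. Since $R_{y(c)}$ does not ask, condition 1 shows that $N_c(f_s[b_y])=q_c$. But then any $\tau$ or $x$ that made $R_y$ ask would also make $R_{y(c)}$ ask. This proves the claim, and (e) follows.

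Every requirement not belonging to a listed machine is eventually closed for good. To compute $f(x)$, wait for a stage $s\ge s^*$ at which all such requirements with index at most $x$ are closed. No $R_y$ with $y\le x$ acts from then on, because the first to do so would have to be reopened by one of smaller index. All other requirements have bases above $x$. So $f(x)=f_s(x)$. This procedure needs only finitely much advice, namely $s^*$ and the set of listed machines. ☒

Proof of Theorem 1: Suppose that there is an $r$-converter. It suffices to replace each IIM $M$ by $r$ machines. On input $f[t]$, the $c$th machine computes $e=M'(f[t])$ as in Lemma 2. It runs the converter on $e$ for $t$ steps, using the part of $K$ enumerated in $t$ steps as oracle. If a $c$th pair $(v,p)$ appears and $p\le t$, it outputs a program for
$$\theta(x)=\begin{cases}f(x)&\text{if }x\in W_v\text{ and }x<p,\\ \varphi_e(x)&\text{if }x\in W_v\text{ and }x\ge p,\\ \text{undefined}&\text{otherwise.}\end{cases}$$
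The program depends only on $e$, $v$ and $f[p]$. In all other cases the machine outputs $0$.

If $M$ $EX^{\mathcal A}$-identifies $f$, then $e$ converges, $\varphi_e\subseteq f$ and $\overline{W_e}\in\mathcal A$. The machine that follows a successful pair converges to a program with error set $\overline{W_v}\in\mathcal B$.

Conversely, let $N_1,\ldots,N_n$ witness that $U(\mathcal A,1,m)\in[1,n]EX^{\mathcal B}$. Let $\rho\ge0$ be any number for which there is no $\rho$-converter. We must show that $n\ge m(\rho+1)$.

Say that $\sigma$ *$w$-locks* $N_c$ if $N_c(\sigma\tau)=N_c(\sigma)$ for all strings $\tau$ over $\Gamma_w$. We prove, by induction on $w\le m$, that some string $w$-locks $w(\rho+1)$ machines. The case $w=0$ is trivial.

Suppose that $\sigma$ $(w-1)$-locks a set $F$ of $(w-1)(\rho+1)$ machines. Call a string *admissible* if it is $\sigma$ followed by a string over $\Gamma_{w-1}$. Every admissible string $w$-locks the members of $F$. If one of them also $w$-locks $\rho+1$ machines outside $F$, the induction step is complete. Assume that none does.

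Let $\{B_l\}$ be an indexed class containing $\mathcal B$. For admissible $\tau$, obtain $h(\tau)$ by appending strings over $\Gamma_w$ to $\tau$, one for each of the following tasks.

(i) For each set of $\rho+1$ machines outside $F$, make one of them change its conjecture. A search finds such an extension, since the current string is admissible.

(ii) Consider each $N_c\in F$ whose conjecture $q=N_c(\sigma)$ has $\varphi_q(x)\in\Gamma_w$ for infinitely many $x$, and each $l\le|\tau|$. Find such an $x$ beyond the current string and pad with zeros up to $x$. Give $x$ the value $\varphi_q(x)$ if $x\in B_l$, and a different value from $\{0,1\}$ otherwise.

For other $\tau$, let $h(\tau)$ be empty. The set of machines considered in (ii) is fixed and finite, so $h$ is recursive.

Apply Lemma 3 with $I=\{w\}$ to an arbitrary index $i$. All sufficiently long initial segments of the resulting $f$ are admissible. By (b) and (i), at most $\rho$ machines outside $F$ converge on $f$. So at most $\rho$ of them are listed.

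No member of $F$ identifies $f$. If it is considered in (ii), its error set differs from every $B_l$. If it is not, its error set is cofinite.

If $\overline{W_i}\in\mathcal A$, then type $w$ is $\mathcal A$-good for $f$. So some $N_c$ outside $F$ identifies $f$. By (c) and (d), it is listed, $\overline{W_{v_c}}\in\mathcal B$, and $W_{v_c}\subseteq W_i\cup[0,p_c)$. Listing the pairs $(v_c,p_c)$ of the machines outside $F$ is therefore a $\rho$-converter, a contradiction. ☒

## III. Inference with small sets of errors

Many notions of smallness are preserved by finite unions. For these, what matters about an error set is which sets contain it.

We will *rank* machines by the time of their latest mind change, earliest first, breaking ties by index. On any input function, the ranking eventually begins with the converging machines in a fixed order.

**THEOREM 4.** Let $\mathcal A$ be easy. Let $\mathcal B$ be an indexed class with no cofinite member that is closed under finite unions and finite variation. Then $[j,m]EX^{\mathcal A}\subseteq[k,n]EX^{\mathcal B}$ if and only if every member of $\mathcal A$ is a subset of a member of $\mathcal B$ and $\lfloor m/j\rfloor\le\lfloor n/k\rfloor$.

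Proof: Assume first that every member of $\mathcal A$ is a subset of a member of $\mathcal B$. We show that
$$[j,m]EX^{\mathcal A}\subseteq[1,\lfloor m/j\rfloor]EX^{\mathcal B}.\tag{1}$$

Put $T_l=B_0\cup\cdots\cup B_l$, and define
$$V(i)=\{x\mid\text{for some }l,\ x\notin T_l\text{ and }[0,x]-T_l\subseteq W_i\}.$$
This is an r.e. subset of $W_i$, uniformly in $i$. Suppose that $\overline{W_i}\subseteq T_l$ for some $l$, and let $l^*$ be the least one. The index $l^*$ contributes all of $\overline{T_{l^*}}$ to $V(i)$. Larger indices contribute subsets of that set, and each smaller index contributes finitely many points. Hence $\overline{V(i)}=^*T_{l^*}$, so $\overline{V(i)}\in\mathcal B$.

Given a team of $m$ machines, apply Lemma 2 to each. For $1\le d\le\lfloor m/j\rfloor$, a new machine $N_d$ takes the conjectures of the first $dj$ machines in the ranking. It forms a program $i$ that runs them in parallel and returns the first answer found. It outputs a program for $\varphi_i|_{V(i)}$.

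Suppose that at least $j$ machines succeed on $f$ and exactly $z$ converge. Put $d=\lfloor z/j\rfloor$. Then $N_d$ eventually selects a fixed set of converging machines. It omits fewer than $j$ of the converging machines, so it includes a successful one. The final $i$ satisfies $\varphi_i\subseteq f$, and $\overline{W_i}$ lies within a member of $\mathcal A$. So $N_d$ has error set $\overline{V(i)}\in\mathcal B$. This proves (1).

For any criterion, a $[1,d]$ team becomes a $[k,n]$ team when $dk\le n$, by taking $k$ copies of each machine. Together with (1), this proves sufficiency.

For necessity, copying machines and applying (1) with $\mathcal B$ on both sides gives
$$[1,\lfloor m/j\rfloor]EX^{\mathcal A}\subseteq[j,m]EX^{\mathcal A}\subseteq[k,n]EX^{\mathcal B}\subseteq[1,\lfloor n/k\rfloor]EX^{\mathcal B}.$$
By Theorem 1, $\lfloor m/j\rfloor\le\lfloor n/k\rfloor$ and a converter exists. So each $S\in\mathcal A$ lies in a set $T\cup[0,p)$ with $T\in\mathcal B$, and this set is in $\mathcal B$. ☒

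Call a set *sparse* if, for some $d$ and all $n$, it has at most $(n+2)^d$ words of length $n$. Call it *thin* if the same holds with the bound $d\,2^{(1-1/d)n}$. Let $Sparse(\mathcal C)$ and $Thin(\mathcal C)$ be the corresponding subclasses of $\mathcal C$.

If $\mathcal C$ is indexed and contains the finite sets, both subclasses are indexed. For each member of $\mathcal C$ and each $d$, cut the set off at the first length where the bound fails. The result is either finite or the original set. For $\mathcal C=REG$ and $\mathcal C=P$, both subclasses therefore meet the conditions on $\mathcal B$ in Theorem 4.

**COROLLARY 5.** $EX^{Sparse(REG)}=EX^{Sparse(CF)}$, whereas $EX^{Thin(REG)}\subset EX^{Thin(CF)}$.

Proof: Every context free language of subexponential growth is contained in a set $w_1^*\cdots w_k^*$ for some words $w_1,\ldots,w_k$ [3]. Such a set is sparse and regular, which gives the equality.

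The palindromes are thin and context free. Suppose that a deterministic automaton with $d$ states accepts them all. Every word is a prefix of a palindrome, so it can be extended to an accepted word by fewer than $d$ letters. At least $2^n$ accepted words then have lengths in $[n,n+d)$. Hence no thin regular set contains the palindromes. ☒

**COROLLARY 6.** If one-way functions exist, then $EX^{Thin(P)}\subset EX^{Thin(NP)}$.

Proof: One-way functions yield a length-doubling pseudorandom generator [8]. Its range is a thin set in $NP$. A thin superset in $P$ would distinguish its outputs from random words. ☒

## IV. Inference with coinfinite sets of errors

We now require only that the final program be right infinitely often and that its error set lie in the given class. A machine may discard nearly all of its correct answers in order to simplify its error set. We show that, for the usual classes, even this freedom causes no collapse.

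The next lemma passes between programs and ascending chains of error sets. The chain in part (a) resembles the critical languages of Kleinberg and Mullainathan [9]. Members of an indexed class are always listed by their indices.

**LEMMA 7.** Let $\mathcal B=\{B_l\}$ be indexed.

(a) There is a $K$-algorithm that, on input $v$, lists a strictly ascending chain of members of $\mathcal B$ contained in $\overline{W_v}$. If $\overline{W_v}\in\mathcal B$, the chain is finite and ends with $\overline{W_v}$. If $\mathcal B$ contains $\emptyset$ and is closed under finite variation, the chain is nonempty and, whenever it is finite, ends with $\overline{W_v}$.

(b) From a $K$-algorithm that lists members of $\mathcal B$, one can compute an index $v$ with the following property. If the list is finite and has union $T$, then $\overline{W_v}\subseteq T$ and $\overline{W_v}=^*T$.

Proof: (a) Repeatedly search for the least $l$ such that $B_l$ is disjoint from $W_v$ and properly contains the set listed last, if there is one. List $B_l$. The oracle decides each test.

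If $\overline{W_v}=B_k$, then $k$ qualifies until this set is listed, and nothing qualifies afterwards. Only indices up to $k$ are used, and none is used twice. For the last assertion, $\emptyset$ qualifies at the start, and a listed set other than $\overline{W_v}$ can always be enlarged by one point.

(b) Let $T(x,s)$ be the union of the sets listed in the first $x$ steps when the oracle is the part of $K$ enumerated in $s$ steps. Put
$$W_v=\{x\mid x\notin T(x,s)\text{ for some }s\ge x\}.$$
For fixed $x$ and large $s$, the first $x$ steps are correct, so $T(x,s)\subseteq T$. Hence $\overline T\subseteq W_v$. If $x$ is large enough and $s\ge x$, the run reproduces the whole true list, so $T\subseteq T(x,s)$. Hence $W_v\cap T$ is finite. ☒

**THEOREM 8.** Let $\mathcal A$ and $\mathcal B$ be indexed classes that contain $\emptyset$ and $\mathbb N$ and are closed under finite variation. Suppose that $\mathcal B$ is closed under finite intersections, and that $S\cup\overline T\in\mathcal A$ whenever $S\in\mathcal A$ and $T\in\mathcal B$. Then, for every $n\ge1$,
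$$EX^{\mathcal A^\circ}\subseteq[1,n]EX^{\mathcal B^\circ}\iff\mathcal A\subseteq\mathcal B.$$

Proof: The implication from right to left is immediate. Suppose that the inclusion on the left holds and that $L\in\mathcal A-\mathcal B$. By Theorem 1 there is an $n$-converter from $\mathcal A^\circ$ to $\mathcal B^\circ$.

For each $i$, consider the following $K$-algorithm. It runs the converter on $i$, and for each pair $(v,p)$ that appears it generates the chain in $\mathcal B$ given by Lemma 7(a). These chains are initially unmarked. In parallel it produces its own list, starting with $L$.

Let $S$ be the union of its list so far. The algorithm searches for a member $T$ of an unmarked chain such that $S\subseteq^*T$, a condition that is r.e. in $K$. When it finds one, it marks that chain, lists $\overline T$, and begins a new search.

There are at most $n$ chains, so the list is finite. Apply Lemma 7(b) to the indexed class consisting of $L$ and the complements of members of $\mathcal B$. By the recursion theorem, there is an $i$ whose list $L,\overline{T_1},\ldots,\overline{T_t}$ satisfies
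$$\overline{W_i}=^*S=L\cup\overline{T_1}\cup\cdots\cup\overline{T_t}.$$

The set $S$ is in $\mathcal A$, and $L\subseteq^*T_u$ for each $u$. If $S$ were cofinite, we would have $L=^*T_1\cap\cdots\cap T_t$, where an empty intersection is $\mathbb N$. This would put $L$ in $\mathcal B$. So $\overline{W_i}\in\mathcal A^\circ$.

The converter therefore lists a pair $(v,p)$ such that $T=\overline{W_v}$ is in $\mathcal B^\circ$ and $S\subseteq^*T$. The chain of this pair ends with $T$. It cannot remain unmarked, for then the last search would succeed. So it was marked at some $T_u\subseteq T$. But then
$$\overline T\subseteq\overline{T_u}\subseteq S\subseteq^*T.$$
Thus $T$ is cofinite, a contradiction. ☒

**COROLLARY 9.** $EX^{P^\circ}=EX^{NP^\circ}$ if and only if $P=NP$. Likewise, $EX^{NP^\circ}=EX^{PSPACE^\circ}$ if and only if $NP=PSPACE$.

Proof: Apply Theorem 8 to the pairs $(NP,P)$ and $(PSPACE,NP)$. ☒

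The language and time hierarchies of [6] now have counterparts for total functions.

**COROLLARY 10.** $EX^{REG^\circ}\subset EX^{CF^\circ}\subset EX^{CS^\circ}$, and $EX^{DTIME(n^k)^\circ}\subset EX^{DTIME(n^{k+1})^\circ}$ for all $k\ge1$.

Proof: The first separation follows from Theorem 8. The last follows from Theorem 8 and the time hierarchy theorem.

For the middle one, let $L$ be the complement of $\{1^{2^n}\mid n\ge0\}$, which is in $CS^\circ$. Suppose that $T$ is context free and $L\subseteq^*T$. Unary context free languages are regular, so $1^*-T$ is regular. It is almost contained in $\{1^{2^n}\mid n\ge0\}$, so it is finite. Then $T$ is cofinite. Hence there is no converter from $CS^\circ$ to $CF^\circ$, and Theorem 1 applies. ☒

## V. Team inference

Without errors, a $[j,m]$ team has the power of a $[1,\lfloor m/j\rfloor]$ team [11]. Theorem 4 extends this rule to the union-closed classes considered there. We now show how it changes for coinfinite error sets and for error sets of bounded density. The following lemma lets us spoil a program according to the final behavior of the opposing team.

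**LEMMA 11.** Let $\{V_l\}$ be an indexed class. From a $\Pi^0_3$ sentence $\Phi$ one can compute an r.e. index for the complement of a set $H$ with the following properties. If $\Phi$ is false, $H$ is finite. If $\Phi$ is true, $H$ meets every infinite $V_l$ in an infinite set.

Proof: We may assume that each set occurs infinitely often in the indexing. Finiteness of r.e. sets is $\Sigma^0_2$-complete. So we can effectively find uniformly r.e. sets $G_0\subseteq G_1\subseteq\cdots$ such that $\Phi$ holds exactly when all of them are finite.

If $G_l$ is finite, let $t_l$ be the least $t\ge l$ such that nothing enters $G_l$ after stage $t$. Let $H$ consist of those numbers $\min\{x\in V_l\mid x\ge t_l\}$ that exist. If $\Phi$ is false, only finitely many $t_l$ exist. If $\Phi$ is true, every infinite member of the class contributes arbitrarily large elements.

Finally, $x\in H$ exactly when, for some $l\le x$, nothing enters $G_l$ after stage $x$ and $x$ is the least element of $V_l$ that is at least $t_l$. The first condition is $\Pi^0_1$. When it holds, $t_l$ can be read off from the first $x$ stages. So $\overline H$ is r.e., uniformly in $\Phi$. ☒

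Put
$$\mathrm{sel}(j,m,n)=j\lfloor n/m\rfloor+\max\{0,\ (n\bmod m)-(m-j)\}.$$
If at most $n$ objects are placed in $m$ boxes, the $j$ lightest boxes hold at most $\mathrm{sel}(j,m,n)$ objects. Indeed, either each of these boxes holds at most $\lfloor n/m\rfloor$ objects, or each of the other $m-j$ boxes holds more than that. Equality holds when $n$ objects are spread as evenly as possible.

The next theorem says that, with coinfinite errors, no simulation of a team does better than copying its members.

**THEOREM 12.** Let $\mathcal A$ and $\mathcal B$ be easy, with $REG\subseteq\mathcal A\subseteq\mathcal B$. Then $[j,m]EX^{\mathcal A^\circ}\subseteq[k,n]EX^{\mathcal B^\circ}$ if and only if $k\le\mathrm{sel}(j,m,n)$.

Proof: For sufficiency, fill the $n$ places with copies of the $m$ machines, as evenly as possible.

For necessity, let $N_1,\ldots,N_n$ witness that $U(REG^\circ,j,m)\in[k,n]EX^{\mathcal B^\circ}$. Apply Lemma 3 to $\mathcal B^\circ$, with $I=\{1,\ldots,m\}$ and with $\sigma$ and all values of $h$ empty. Let $Z_u$ be the residue class of $u$ modulo $m$, which is regular.

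Given a tuple $\vec\imath$, consider each listed $c$ for which $W_{v_c}$ is infinite. Place it in box $u$, for the least $u$ such that $W_{v_c}\cap Z_u$ is infinite. Let $J(\vec\imath)$ be the set of the $j$ lightest boxes, breaking ties by index.

The oracle $\emptyset''$ decides which machines are listed and which r.e. sets are infinite, so it computes $J$. Thus "$u\notin J(\vec\imath)$" is uniformly $\Pi^0_3$. Apply Lemma 11 to this sentence, using an indexed class that contains all the sets $Z_u-T$ with $T\in\mathcal B$. Call the resulting set $H_u(\vec\imath)$. By the recursion theorem, fix $\vec\imath$ with
$$W_{i_u}=Z_u-H_u(\vec\imath)\qquad(1\le u\le m).$$

Let $f$ be the function given by Lemma 3. For $u\in J(\vec\imath)$ the set $H_u(\vec\imath)$ is finite, so type $u$ is $REG^\circ$-good for $f$. Hence $f\in U(REG^\circ,j,m)$.

Suppose that $N_c$ identifies $f$ with error set $T\in\mathcal B^\circ$. Then $c$ is listed and $W_{v_c}=\overline T$ is infinite, so $c$ lies in some box $u$. The set $Z_u-T$ is infinite. By Lemma 3(d) it is almost contained in $D\cap Z_u=W_{i_u}$, so it meets $H_u(\vec\imath)$ in a finite set. This forces $u\in J(\vec\imath)$.

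All successful machines therefore lie in the $j$ lightest boxes, and $k\le\mathrm{sel}(j,m,n)$. ☒

**COROLLARY 13.** Let $\varepsilon>0$ and $n\ge1$. There is a set of functions that one probabilistic IIM $EX^{REG^\circ}$-identifies with probability at least $1-\varepsilon$, but that is not in $[1,n]EX^{\mathcal B^\circ}$ for any easy $\mathcal B\supseteq REG$.

Proof: Let $m>n$ be a power of $2$ with $n/m\le\varepsilon$, and take $U(REG^\circ,m-n,m)$. The probabilistic machine follows a uniformly random type. Since $\mathrm{sel}(m-n,m,n)=0$, the proof of Theorem 12 applies. ☒

When the density of errors is bounded, a majority team can be replaced by one machine at a cost in accuracy. Put
$$\mathrm{den}(S)=\limsup_{t\to\infty}\frac{|S\cap[0,t)|}{t},\qquad \mathcal C_\delta=\{S\in\mathcal C\mid\mathrm{den}(S)<\delta\}.$$

**THEOREM 14.** Let $\mathcal C$ be an indexed class that contains $REG$ and is closed under finite unions and intersections. Let $\delta,\delta'\in(0,1]$ be rational. Then
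$$[j,m]EX^{\mathcal C_\delta}\subseteq EX^{\mathcal C_{\delta'}}\iff 2j>m\ \text{ and }\ \delta'\ge\frac{j}{2j-m}\,\delta.$$

Proof: Put $b=m-j$ and $a=j-b=2j-m$. The classes $\mathcal C$, $\mathcal C_\delta$ and $\mathcal C_{\delta'}$ contain $\emptyset$ and are closed under finite variation. The class $\mathcal C_\delta$ is indexed: for each $S\in\mathcal C$, each $t_0$ and each rational $\gamma<\delta$, cut $S$ off at the first $t\ge t_0$ with $|S\cap[0,t)|>\gamma t$.

*Sufficiency.* Apply Lemma 2 to the team and take the first $j$ machines in the ranking. On a function $f$ learned by the team, they converge to programs $e_1,\ldots,e_j$ with $\varphi_{e_u}\subseteq f$. At least $a$ of the sets $\overline{W_{e_u}}$ are in $\mathcal C_\delta$.

Consider the following $K$-algorithm. It generates the $j$ chains in $\mathcal C_\delta$ that Lemma 7(a) gives for these programs. Once all are nonempty, it lists the set of points lying in at least $a$ of their $j$ latest members. It lists the updated set whenever more than $b$ of the chains have grown since the previous listing.

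At most $b$ chains are infinite, so each update requires a finite chain to grow. The list is therefore finite, and it is ascending. Its last member $T$ belongs to $\mathcal C$. Each point of $T$ lies in at least $a$ of $j$ sets of upper density below $\delta$, so
$$\mathrm{den}(T)<j\delta/a\le\delta'.$$

At least $a$ chains never grow after the last listing. By Lemma 7(a), each of them has by then reached its set $\overline{W_{e_u}}$. Hence $\bigcap_u\overline{W_{e_u}}\subseteq T$.

By Lemma 7(b), we can compute from $e_1,\ldots,e_j$ an index $v$ such that $\overline{W_v}$ is $T$ with finitely many points removed. The new machine applies this computation to the current conjectures. It outputs a program that runs them in parallel on inputs from $W_v$ and is undefined elsewhere. Its final error set is
$$\overline{W_v}\cup\bigcap_u\overline{W_{e_u}}=^*T,$$
which is in $\mathcal C_{\delta'}$.

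*Necessity.* If $2j\le m$, the left side includes $[1,2]EX^{\mathcal C_\delta}$, and Theorem 1 rules out the inclusion. So suppose that $2j>m$ and $\delta'a/j<\delta$. Suppose also that an IIM $N$ $EX^{\mathcal C_{\delta'}}$-identifies every member of $U=U(\mathcal C_\delta,j,m)$.

Choose pairwise disjoint periodic sets $Y_X$ of equal density and total density $\delta'$, one for each $b$-element subset $X$ of $\{1,\ldots,j\}$. Let $Y=1^*$, an infinite regular set of density $0$. The sets
$$S_u=Y\cup\bigcup_{X\not\ni u}Y_X\qquad(1\le u\le j)$$
are regular and have density $\delta'a/j<\delta$.

Apply Lemma 3 to $N$ and $\mathcal C_{\delta'}$, with $I=\{1,\ldots,j\}$ and with $\sigma$ and all values of $h$ empty. For a tuple $\vec\imath$, let $\Phi_X$ say that $N$ is listed, with a triple $(1,v,p)$, and that $X$ is the first set in a fixed order for which $W_v\cap Y_X$ is infinite. This is decidable from $\emptyset''$, so it is uniformly $\Pi^0_3$.

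Let $H_X$ be given by Lemma 11 for $\Phi_X$ and the class $\{Y_X-T\mid T\in\mathcal C\}$. By the recursion theorem, fix $\vec\imath$ with
$$\overline{W_{i_u}}=S_u\cup\bigcup_X(H_X\cap Y_X)\qquad(1\le u\le j).$$
Let $f$ be the resulting function.

*Case 1.* No $\Phi_X$ holds. Then every $H_X$ is finite, so all $j$ types are good and $f\in U$. Hence $N$ identifies $f$ and is listed. Each $W_v\cap Y_X$ is finite, so the error set $\overline{W_v}$ has upper density at least $\delta'$. This is a contradiction.

*Case 2.* $\Phi_X$ holds for some $X$, which is then unique. For each of the $a$ types $u\notin X$ we have $Y_X\subseteq S_u$. So $\overline{W_{i_u}}=^*S_u$, and these types are good.

By Lemma 3(e), $f$ is $0$ almost everywhere. Choose $b$ points of $Y$ that lie beyond $p$ and beyond all nonzero values of $f$. By the recursion theorem, there is a program $e'$ for the function $f'$ obtained from $f$ by placing pointers to $e'$, of types $j+1,\ldots,m$, at these points.

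The new types are good for $f'$. The types $u\le j$ outside $X$ remain good, since $Y$ is disjoint from $D$. As $a+b=j$, we have $f'\in U$.

By Lemma 3(d), $N$ converges to the same program on $f'$ as on $f$. Its error set on $f'$ is in $\mathcal C$ and is a finite variant of $\overline{W_v}$. So $\overline{W_v}\in\mathcal C$, and the infinite set $W_v\cap Y_X$ meets $H_X$ infinitely often. These points lie outside $D$, contrary to $W_v\subseteq D\cup[0,p)$. ☒

## VI. Conclusions

For total functions, whether more complex errors permit more learning depends on how many errors are allowed. If cofinite error sets are allowed, everything is learnable. If only those are forbidden, the learning criteria are ordered exactly as the classes themselves, under the closure conditions of Theorem 8. If the errors must be sparse, different classes can give the same criterion, as the regular and context free languages do.

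Theorem 1 settles the inclusion problem for arbitrary easy classes when one member of each team must succeed. For larger numbers of required successes, we have settled it only in the cases covered by Theorems 4, 12 and 14. In particular, we leave open the density trade-off when the simulation is itself carried out by a team.
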